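# ASYMPTOTICALLY OPTIMAL STAGE SIZES IN BANDIT PROBLEMS WITH PARAMETRIC SURVIVAL RESPONSES

Claude

*Autonomous unpublished manuscript*

AMS 2020 *subject classifications.* Primary 62C10; secondary 62L05, 62N05.

*Key words and phrases.* Decision theory, bandit problems, clinical trials in stages, patient horizon, censored responses, choosing sample size.

## ABSTRACT

Suppose that $N$ patients arrive steadily over a fixed period and are treated in $r$ stages with $K$ treatments, at most one of them known. Responses are failure times, so each analysis sees censored data. Each unknown treatment has its own $d$ parameters in a smooth survival model, determined by the first $d$ Taylor coefficients of the failure density at zero. Under regularity conditions on the model, the utility and the prior density, the least Bayes regret has exact order $N^{\alpha_r}$, uniformly in $r$, where
$$\alpha_r=\frac{(2d)^{r-1}}{1+2d+\cdots+(2d)^{r-1}}.$$
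For each fixed $r\ge2$ we find the dominant term of the regret and characterize the optimal first stage, whose length has the same order. The square-root rule for two stages is thus replaced by $N^{2d/(2d+1)}$. Fully sequential allocation has regret of order $N^{1-1/(2d)}$, and $\log_{2d}\log N$ is the threshold number of stages for matching it.

## 1. INTRODUCTION

Anscombe (1963) and Colton (1963) proposed that a clinical trial be sized to do the most good for all $N$ patients who will receive one of its treatments. For dichotomous responses, two stages and a smooth positive prior density, Cheng, Su and Berry (2003) proved that the first stage should have order $\sqrt N$, and they found its dominant term. They conjectured order $N^{1/r}$ for $r$ stages. They concluded that trial size should follow the prevalence of the disease, contrasting coronary artery disease with a rare cancer. Stallard et al. (2017) extended the square-root rule to exponential families.

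These results assume that all responses from a stage are in hand when the next stage begins. But a common disease has large $N$ because its patients arrive quickly, and deaths or relapses come no sooner on that account. If $N$ patients arrive in a fixed number of years, only a bounded number of failures can be expected during a first stage of $\sqrt N$ patients. This article determines how trial size depends on prevalence when failures take time to occur.

The period during which the treatments will be used is our unit of time. Patient $i$, $0\le i<N$, arrives at time $i/N$ and receives an arm $A_i\in\{1,\dots,K\}$, where $K\ge2$. At most one arm is known. Its worth is a constant $\theta_a=\lambda\in[0,1]$ and its responses are ignored. An unknown arm $a$ has parameter $\eta_a=(\eta_{a,0},\dots,\eta_{a,d-1})$ in a compact set $\Theta\subset\mathbb R^d$ and worth $\theta_a=U(\eta_a)$. The vector $\eta$ of all unknown parameters has prior density $\pi$. Given $\eta$, times from treatment to failure are independent, with density $f(u;\eta_a)$ for $0\le u\le1$. A failure is seen when it occurs.

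An $r$-stage strategy has analysis times $0=T_0\le T_1\le\dots\le T_r=1$, which are multiples of $1/N$. At time $T_{j-1}$ it uses all the data then available to choose $T_j$ and the arms of the patients arriving in $[T_{j-1},T_j)$. Randomization is allowed. With $\Delta_a=\max_b\theta_b-\theta_a$, the regret is $E\sum_i\Delta_{A_i}$. Let $R_r(N)$ be its minimum, which by backward induction is attained without randomization. The fully sequential minimum is $R_\infty(N)=R_N(N)$.

The following conditions are assumed throughout.

**(A1)** $f$ is positive and infinitely differentiable near $[0,1]\times\Theta$, $\int_0^1f\,du<1$, and
$$f(u;\eta_a)=\eta_{a,0}+\eta_{a,1}u+\dots+\eta_{a,d-1}u^{d-1}+O(u^d).$$

**(A2)** $U:\mathbb R^d\to[0,1]$ is Lipschitz and continuously differentiable. Its derivative $\dot U$ in the last coordinate does not vanish on $\Theta$.

**(A3)** $\pi$, extended by zero, is bounded and is continuous at almost every point of each surface $\{\theta_a=\theta_b\}$. The following finite measure $\nu$ is not zero. On $\mathcal T_{ab}=\{\theta_a=\theta_b>\theta_c\text{ for all other }c\}$, $a<b$,
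$$d\nu=\pi(\eta)\,|\nabla(\theta_a-\theta_b)|^{-1}dS,$$
where $dS$ is surface measure.

Condition (A1) says that the first $d$ Taylor coefficients can serve as coordinates for the model. Condition (A3) allows dependent arms. The following examples satisfy (A1) and (A2) on compact sets of interior parameter values.

- Exponential survival has $d=1$, with $U$ the probability of surviving a given time.
- The Gompertz hazard $\mu e^{\beta u}$ has $d=2$, with $\eta_a=(\mu,\mu\beta-\mu^2)$ and the same $U$.
- Suppose treatment succeeds with probability $\theta_a$, and otherwise fails after an exponential time of rate $\mu$. Then $d=1$ if $\mu$ is known. If each arm has its own unknown $\mu$, then $d=2$ and $\theta_a=1+\eta_{a,0}^2/\eta_{a,1}$.

Delayed responses have been studied by dynamic programming. Eick (1988) described optimal strategies for geometric lifetimes. Hardwick, Oehmke and Stout (2006) computed optimal sequential designs for Poisson arrivals and exponential delays. Chick, Forster and Pertile (2017) treated optimal stopping with a fixed delay. Outside the Bayesian setting, Lancewicki et al. (2021) bounded sequential regret in terms of quantiles of the delay. We know of no earlier determination of the growth of optimal stage sizes for censored responses.

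Without delay, the sequential Bayes regret has order $(\log N)^2$ (Lai 1987). For $d=1$ our exponents coincide with those of the *minimax* regret without delay (Perchet et al. 2016, Gao et al. 2019), and our grids and the events in Lemma 2.2 are adapted from those papers. Rule (2.3) is a form of the inverse-gap weighting of Abe and Long (1999). Lemma 2.5 adapts the queues of Joulani, György and Szepesvári (2013). Che and Namkoong (2023) use Gaussian limits for stages of comparable size.

The paper is arranged as follows. Put $\gamma=2d$, $S_r=1+\gamma+\dots+\gamma^{r-1}$, and
$$\alpha_r=\frac{\gamma^{r-1}}{S_r}=1-\frac1\gamma+\frac1{\gamma S_r},\qquad\alpha_\infty=1-\frac1\gamma.$$
Section 2 proves that $R_r(N)$ has order $N^{\alpha_r}$ uniformly in $r$, and finds how many stages are needed to match $R_\infty(N)$. Section 3 proves, for fixed $r\ge2$, that
$$R_r(N)\sim\Big(\min_wG(w)\Big)N^{\alpha_r},$$
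where $G$ is defined in (3.4). The minimizers of $G$ describe the length of the optimal first stage, its allocation, and the order of its assignments.

## 2. ANY NUMBER OF STAGES, ORDER OF MAGNITUDE

Let $g(u)=(1,u,\dots,u^{d-1})'$. Then $f=\eta_a'g(u)+u^d\rho(u;\eta_a)$ with $\rho$ smooth. The hazard $h=f/(1-\int_0^uf)$ is bounded above and away from zero. Under any strategy the likelihood is a product over patients (Andersen et al. 1993). A patient seen to survive a time $u$ contributes $\exp(-\int_0^uh)$, and a failure at $u$ contributes the further factor $h(u)$.

Let $\mathcal F_t$ denote the information at time $t$, including the strategy's random numbers. The letters $c_0$ and $C$ denote positive constants that may change from line to line. Define
$$\sigma(t)=(Nt^\gamma)^{-1/2}.$$
The lemmas below show that $\sigma(t)$ is the accuracy with which a worth can be known at time $t$. The reason is that about $Nt^2$ failures have been seen, and the last coefficient enters their rate multiplied by $t^{d-1}$.

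**LEMMA 2.1.** *There is a distribution for $\eta$ with the following property. Let $P_0$ be the resulting law of the data under any given strategy. If $N^{-1/\gamma}\le t\le1$, and $\mathcal B$ is an event with $\mathcal B\cap\{A_i=c\}\in\mathcal F_t$ for every arm $c$, then*
$$E\Delta_{A_i}\ge c_0\,\sigma(t)^2P_0(\mathcal B)^2.$$

PROOF. Call a point of $\mathcal T_{ab}$ *regular* if $\pi$ is positive and continuous there. By (A3), $\nu$-almost every point is regular. Fix one, and label the pair so that $a$ is unknown.

Near this point $\mathcal T_{ab}$ is a graph over the coordinates other than $\eta_{a,d-1}$. Let $\eta^\circ$ be uniform, in those coordinates, on a small piece of the graph. Obtain $\eta^\delta$ by adding $\delta$ to $\eta^\circ_{a,d-1}$. The map $(\eta^\circ,\delta)\mapsto\eta^\delta$ has Jacobian one, and $\pi(\eta^\delta)\ge c_0$ for $|\delta|\le\delta_0$. For one sign of $\delta$, arm $a$ loses at least $c_0|\delta|$. For the other sign, every arm except $a$ does.

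The two hazards of arm $a$ satisfy $|h_0(u)-h_\delta(u)|\le C|\delta|u^{d-1}$. On $\mathcal F_t$, the square of $dP_{\eta^\circ}/dP_{\eta^\delta}$ equals the likelihood ratio of hazard $h_0^2/h_\delta$ to hazard $h_\delta$, multiplied by
$$\exp\Big\{\sum_{\text{patients on }a}\int\frac{(h_0-h_\delta)^2}{h_\delta}\,du\Big\}\le\exp(C\delta^2Nt^\gamma).$$
The integrals run over the times at risk. By the Cauchy–Schwarz inequality, $P_{\eta^\delta}(\mathcal B')\ge c_0P_{\eta^\circ}(\mathcal B')^2$ whenever $\mathcal B'\in\mathcal F_t$ and $|\delta|\le\delta_0\sigma(t)$.

Apply this to $\mathcal B\cap\{A_i=a\}$ and $\mathcal B\cap\{A_i\ne a\}$, each with the sign of $\delta$ that makes it a mistake. Integrate over $\delta$, and then over $\eta^\circ$ using Jensen's inequality. □

**LEMMA 2.2.** *$R_r(N)\ge c_0N^{\alpha_r}$ for all $N$ and $1\le r\le\infty$.*

PROOF. Apply Lemma 2.1, with $\mathcal B$ the sure event, to the patients arriving before $t=N^{-1/\gamma}$. This gives $R_r\ge R_\infty\ge c_0N^{1-1/\gamma}$. We may therefore assume that $u_1=N^{1/(\gamma S_r)}/32\ge2$.

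Put $u_0=1$, $u_{j+1}=4^ju_1u_j^\gamma$ and $t_j=u_jN^{-1/\gamma}$. Since $\sum j\gamma^{-j}\le2$, we have $u_r\le(16u_1)^{S_r}$, so $t_r<1$. Hence the events
$$\mathcal B_j=\{T_j\le t_j,\ T_{j+1}>t_{j+1}\},\qquad0\le j<r,$$
cover the sample space, and $P_0(\mathcal B_j)\ge2^{-j-1}$ for some $j$.

At least $Nt_{j+1}/4$ patients arrive in $[t_j,t_{j+1})$. The event $\mathcal B_j$ is in $\mathcal F_{t_j}$, and on it their arms have been chosen by time $t_j$. By Lemma 2.1 their regret is at least $c_0Nt_{j+1}u_j^{-\gamma}4^{-j}=c_0u_1N^{1-1/\gamma}$. □

To construct strategies we need a description of a stage. A *profile* $w$ of length $\tau\ge0$ consists of measurable functions $w_a\ge0$ on $[0,\tau]$ with $\sum_aw_a=1$. To *run $w$ at scale $t$* is to take a stage of $\lfloor Nt\tau\rfloor$ patients, and independently to give the $i$th from last arm $a$ with probability $w_a(x_i)$, where $x_i=i/(Nt)$. This patient is followed for time $tx_i$ within the stage. Write
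$$|w_a|=\int w_a,\qquad\Gamma(x)=\int_0^xgg'\,du,\qquad M(w_a)=\int w_a(x)\Gamma(x)\,dx.$$
If $|w_a|>0$, then $M(w_a)$ is positive definite, and we let $V(w_a)$ be the last diagonal entry of its inverse. Otherwise $V(w_a)=\infty$. Put $\kappa_a=\eta_{a,0}\dot U(\eta_a)^2$. For a known arm put $\kappa_a=0$ and $\hat\theta_a=\lambda$.

**LEMMA 2.3.** *Fix a positive step function $w^\circ$ on $[0,\tau]$. Run at scale $t$ a profile with $w_a=pw^\circ$, where $0<p\le1$ and $t^2\le\sigma(t)\le1$. For $N\ge N_0$ this stage yields an estimator $\hat\eta_a$ such that $\hat\theta_a=U(\hat\eta_a)$ satisfies*
$$E_\eta|\hat\theta_a-\theta_a|^k\le C_k\big(\sigma(t)/\sqrt p\big)^k\quad\text{for every }k\ge2.\tag{2.1}$$
*Here $N_0$ and $C_k$ do not depend on $p$, $t$ or $\eta$.*

*Suppose also that $\sigma(t)\to0$, $t^2/\sigma(t)\to0$, $\eta$ tends to a regular point, and each arm used has this form with $p$ tending to a positive limit. Then the $\hat\eta_a$ are consistent, and the $(\hat\theta_a-\theta_a)/\sigma(t)$ are asymptotically independent $N(0,\kappa_aV(w_a))$.*

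PROOF. Let $\Xi$ be the sum of $g(u/t)$ over the failure times $u$ of this stage's patients on arm $a$ that are seen within the stage. Put
$$M_N=\frac1{Nt}\sum_iw_a(x_i)\Gamma(x_i),\qquad J_t=\mathrm{diag}(1,t,\dots,t^{d-1}),\qquad\tilde\eta=\frac{J_t^{-1}M_N^{-1}\Xi}{Nt^2}.$$
Since $Nt\ge\sqrt N$, we have $M_N\ge c_0pI$ for large $N$. Also
$$E_\eta\Xi=t\sum_iw_a(x_i)\int_0^{x_i}g(s)f(ts;\eta_a)\,ds.$$
Hence $E_\eta\tilde\eta=\eta_a+\beta(\eta_a)$, where the bias $\beta$ arises from $(ts)^d\rho$. Both $\beta$ and its Lipschitz constant are $O(t)$. Extend $\beta$ to $\mathbb R^d$ with the same property, and set $\hat\eta_a=\tilde\eta-\beta(\tilde\eta)$. With $\zeta=\tilde\eta-E_\eta\tilde\eta$,
$$\hat\eta_a-\eta_a=\zeta+O(t|\zeta|+t^2).$$

The summands of $\Xi$ are independent and bounded, and each is nonzero with probability at most $Cpt$. Rosenthal's inequality therefore gives $E|\Xi-E\Xi|^k\le C_k[(pNt^2)^{k/2}+pNt^2]$. This proves (2.1) if $pNt^2\ge1$. Otherwise $\sigma(t)/\sqrt p>1$ and (2.1) is trivial.

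Under the further conditions, $Nt^2\to\infty$ and $\mathrm{Cov}\,\Xi=Nt^2[\eta_{a,0}M(w_a)+o(1)]$. Covariances between arms are $O(Nt^3)$. All coordinates of $\zeta$ except the last are $o_P(\sigma(t))$. Lindeberg's theorem and the delta method finish the proof. □

A *grid* is a sequence $t_1\le\dots\le t_r=1$ for which $\sigma_j=\sigma(t_j)$ satisfies
$$\sigma_1\le1,\qquad\sigma_{j+1}\le\sigma_j^{3/2}\quad(j\le r-2),\qquad t_{r-1}^2\le\sigma_{r-1}.\tag{2.2}$$
In stage $j<r$ the *basic rule* runs a constant profile $(p_{j,a})$ of length one at scale $t_j$. In stage $r$ it treats all remaining patients with probabilities $p_{r,a}$. It stops if the patients run out, which can only lower its regret.

Begin with $p_{1,a}=1/K$ and $s_{1,a}=1$. After stage $j$, use that stage's estimates to compute $X_{ab}=(\hat\theta_b-\hat\theta_a)^+/\sigma_j$, and set
$$q_a=\max_b\min\Big\{X_{ab}^{9/4},\Big(\frac{X_{ab}}{s_{j,a}+s_{j,b}}\Big)^9\Big\},\qquad p_{j+1,a}\propto\frac1{1+q_a},\qquad s_{j+1,a}=p_{j+1,a}^{-1/2}.\tag{2.3}$$

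**LEMMA 2.4.** *For $N\ge N_0$ the basic rule satisfies*
$$E_\eta\,p_{j+1,a}\le C(1+\Delta_a/\sigma_j)^{-9/4},\tag{2.4}$$
*and stage $j+1$ has regret at most $CNt_{j+1}\sigma_j^2$. The constant does not depend on $N$, $r$, $j$ or the grid. Stage 1 may be replaced by any procedure giving estimates with $E_\eta|\hat\theta_a-\theta_a|^k\le C_k\sigma_1^k$ for all $k$; then $C$ depends on the $C_k$.*

PROOF. Put $y_{j,a}=1+\Delta_a/\sigma_j$ and $\xi_0=1$. Using the estimates of stage $j$, put
$$\xi_j=1+\max_a\frac{|\hat\theta_a-\theta_a|}{\sigma_js_{j,a}}.$$
By Lemma 2.3, applied conditionally on the past, each moment of $\xi_j$ is uniformly bounded. The apparently best arm has $q_a=0$, so $1/K\le(1+q_a)p_{j+1,a}\le1$ for every $a$.

Since $X_{ab}\le y_{j,a}+(s_{j,a}+s_{j,b})\xi_j$, we have $q_a\le\max\{(2y_{j,a})^{9/4},(2\xi_j)^9\}$. By (2.2) and $\Delta_a\le1$, $y_{j,a}^{3/2}\le2y_{j+1,a}$ for $j\le r-2$. Therefore
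$$s_{j,a}\le Cy_{j,a}^{3/4}\xi_{j-1}^{9/2},\qquad1\le j<r.$$

Let $b$ be a best arm and $y=y_{j,a}$. Then $(s_{j,a}+s_{j,b})\xi_j\le Wy^{3/4}$, where $W=C\xi_{j-1}^{9/2}\xi_j\ge1$. If $y^{1/4}\ge4W$, then $X_{ab}\ge y-1-Wy^{3/4}\ge y/2$, and so $q_a\ge y^{9/4}/(2W)^9$. This gives
$$p_{j+1,a}\le(4W)^9y^{-9/4},$$
which is trivially true when $y^{1/4}<4W$. Taking expectations proves (2.4).

By (A2) and (A3), each $\theta_a-\theta_b$ has a bounded prior density. Thus
$$E[\Delta_ap_{j+1,a}]\le C\sigma_j^2\int_0^\infty y(1+y)^{-9/4}dy\le C\sigma_j^2.\qquad\square$$

We can now give the first main result.

**THEOREM 2.1.** *Under (A1)–(A3) there are positive constants $c_0$ and $C$ such that, for all $N\ge1$ and $1\le r\le\infty$,*
$$c_0N^{\alpha_r}\le R_r(N)\le CN^{\alpha_r}.$$

PROOF. Lemma 2.2 is the lower bound. The upper bound is trivial if $r=1$ or $N$ is bounded. Otherwise let $r'$ be the largest integer at most $r$ with $N^{1/(\gamma S_{r'})}\ge4$. If $r'<r$, then $N^{1/(\gamma S_{r'})}<4^{\gamma+1}$, so $N^{\alpha_{r'}}\le CN^{\alpha_r}$. We may thus assume that $r=r'\ge2$.

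Let $u_{j+1}=2^{-j}u_1u_j^\gamma$ for $1\le j\le r-2$, with $u_1$ chosen so that $u_1u_{r-1}^\gamma=N^{1/\gamma}$. Solving the recursion gives
$$N^{1/(\gamma S_r)}\le u_1\le4N^{1/(\gamma S_r)}.$$
By induction $u_j\ge4^j$ and $u_{j+1}\ge u_j^{3/2}$.

Put $t_j=u_jN^{-1/\gamma}$ for $j<r$. Then $\sigma_j^2=u_j^{-\gamma}$ and $t_{r-1}^2\le N^{-1/\gamma}\le\sigma_{r-1}^2$, so (2.2) holds. By Lemma 2.4 the basic rule has regret at most $Cu_1N^{1-1/\gamma}(2+\sum2^{-j})$. □

The next lemma lets a bounded number of stages imitate the beginning of any sequential strategy.

**LEMMA 2.5.** *If $(m+2K+1)n\le N$, the first $(m+2K+1)n$ patients can be treated in $m+1$ stages with regret at most $R_\infty(N)+(2K+1)n$. The initial stage has $(2K+1)n$ patients and includes $2n$ preassigned patients on each arm.*

PROOF. Stage 0 puts $2n$ patients on each arm and then treats $n$ more, whose data are discarded. Let it end at time $T$. Stages $1,\dots,m$ have $n$ patients each.

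We simulate an optimal sequential strategy in blocks of $n$ patients. The $i$th simulated patient on an arm is given the failure time of the $i$th retained real patient on that arm. At the start of stage $k$ we simulate block $k$, and we copy its assignments in the real stage.

This is feasible because each arm has a reserve of $2n$ patients. The partner of a simulated patient in block $l\le k$ therefore arrived before $T+(l-2)n/N$. When stage $k$ begins, that partner has been followed for at least $(k-l+1)n/N$, which is all that the simulation requires. The simulated assignments have the law of the sequential strategy, so stages $1,\dots,m$ have regret at most $R_\infty(N)$. □

**THEOREM 2.2.** *Assume (A1)–(A3) and let $r$ depend on $N$. If $r-\log_{2d}\log N\to+\infty$, then $R_r(N)/R_\infty(N)\to1$. If $r-\log_{2d}\log N\to-\infty$, then $R_r(N)/R_\infty(N)\to\infty$.*

PROOF. The second statement follows from Theorem 2.1. For the first, fix $0<\varepsilon\le1/2$ and put $x=4/\varepsilon^2$. Given $u_1\ge x$, let $u_{j+1}=\varepsilon2^{-j}u_j^\gamma$. By induction $u_j\ge4^j/\varepsilon^2$ and $u_{j+1}\ge u_j^{3/2}$. Solving the recursion gives $\log u_j\ge\gamma^{j-1}\log2$.

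Let $J$ be the last index at which the sequence started from $x$ is at most $u^*=(N^{1/\gamma}/\varepsilon)^{1/\gamma}$. Then $J\le\log_\gamma\log N+O(1)$. Term $J$ of the sequence started from $x^\gamma$ is at least term $J+1$ of the sequence started from $x$. Hence some $u_1\in[x,x^\gamma]$ gives $u_J=u^*$. For large $N$ the numbers $t_j=u_jN^{-1/\gamma}$, $j\le J$, followed by 1, form a grid with $\sigma_J^2=\varepsilon N^{-1/\gamma}$.

Use Lemma 2.5 with $n=\lceil\varepsilon N^{1-1/\gamma}\rceil$ and a fixed $m$ such that $\varepsilon^\gamma m^{\gamma-1}\ge x^{\gamma^2}$. Afterwards $n$ preassigned patients on each arm have been followed for at least $t=mn/N$. Here $t\to0$ and $nt^{\gamma-1}\ge\sigma_1^{-2}$.

Repeat the proof of (2.1) with every $x_i=1$ and with $n$ in place of $Nt$. For large $N$ this gives estimates with $k$th error moments at most $C_k\sigma_1^k$, where $C_k$ does not depend on $\varepsilon$. Continue from them with the basic rule. We have used $m+1+J$ stages, and by Lemma 2.4 the regret is at most $R_\infty(N)+C\varepsilon N^{1-1/\gamma}$. Since $\varepsilon$ is arbitrary, Lemma 2.2 completes the proof. □

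## 3. FIXED NUMBER OF STAGES, DOMINANT TERMS

Fix $r\ge2$ and use the grid $t_j=N^{(S_j/S_r-1)/\gamma}$. It satisfies (2.2), and for $1\le j<r$,
$$Nt_1=Nt_{j+1}\sigma_j^2=N^{\alpha_r},\qquad\sigma_j\to0,\qquad t_j/t_{j+1}\to0,\qquad t_j^2/\sigma_j\to0.\tag{3.1}$$

We first define the limiting cost. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put
$$\Psi(z)=\int_0^\infty xe^{xz-x^2/2}dx=1+z\Phi(z)/\phi(z).$$
For $\eta\in\mathcal T_{ab}$, with the convention $0\cdot\infty=0$, define
$$v(w)=\kappa_aV(w_a)+\kappa_bV(w_b),\qquad L(w,z)=|w_a|\Psi(-z)+|w_b|\Psi(z).$$
Let $\Lambda(z)$ be the infimum of $L(w,z)v(w)^{1/\gamma}$ over profiles of length one that use only $a$ and $b$. Set
$$D_1=E\Psi(-|Z|)=\tfrac12,\qquad D_{m+1}=\frac{D_m^{1-\alpha}\,E[\Lambda(Z)^\alpha]}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\quad\text{with }\alpha=\alpha_{m+1}.\tag{3.2}$$
These numbers are positive. They are finite because $\Lambda(z)\le C(1+|z|)e^{z^2/2}$ and $\alpha<1$. They are monotone and homogeneous in $(\kappa_a,\kappa_b)$, and hence bounded and continuous in $\eta$.

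Stretching a profile by a factor $\tau$ multiplies $L$ by $\tau$ and $v$ by $\tau^{-\gamma}$. With $\alpha=\beta/(1+\beta)$, the minimum of $A\tau+B\tau^{-\beta}$ is $(A/\alpha)^\alpha(B/(1-\alpha))^{1-\alpha}$, and the first term contributes the fraction $\alpha$ of it. Since $\beta=\gamma\alpha_m$ gives $\alpha=\alpha_{m+1}$,
$$E\inf_w\{xL(w,Z)+D_mv(w)^{\alpha_m}\}=D_{m+1}x^{\alpha_{m+1}},\qquad0<x\le\infty.\tag{3.3}$$
Here $w$ ranges over profiles of any length on arms $a$ and $b$.

Lemmas 3.1 through 3.4 show that the limiting cost of a first stage with profile $w$, followed by the best continuation, is
$$G(w)=\sum_c|w_c|\,E\Delta_c+\int D_{r-1}\,v(w)^{\alpha_{r-1}}\,d\nu.\tag{3.4}$$

For the lower bound, consider any sequence of strategies with nonrandom first stages. Record stage $j$ as a profile $w^j$: on $((i-1)/(Nt_j),\,i/(Nt_j)]$ it is the indicator of the arm given to the $i$th from last patient. Profiles converge when the measures $w_c(x)dx$ converge weakly. Those of length at most a given number form a compact set.

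Let $Q$ be the law under which the true parameter, written $\eta^\circ$, has distribution $\nu/|\nu|$, where $|\nu|$ is the total mass. Let $a,b$ be its tied pair. Let $H_j$ be diagonal, with entry $\sigma_jt_j^{d-1-k}$ for the coordinate $\eta_{c,k}$.

Fix $\varepsilon>0$. To prevent degeneracy, introduce auxiliary observations $Y_j=\eta+\varepsilon^{-1/2}H_j\zeta_j$, with independent standard normal vectors $\zeta_j$. The strategy does not see them. Let $\ell_j$ be the likelihood of $Y_j$ and the data at $T_j$, and put
$$B_{j,c}=\frac{\int\Delta_c\,\ell_j\,\pi\,d\eta}{\sigma_j^2\int\ell_j\,d\nu}.$$
Stage $j+1$ is determined at $T_j$. Fubini's theorem and (3.1) therefore give the identity
$$\frac{\text{regret}}{N^{\alpha_r}}=\sum_c|w_c^1|E\Delta_c+|\nu|\sum_{j=1}^{r-1}E_Q\sum_c|w_c^{j+1}|B_{j,c}.\tag{3.5}$$

Let $I(w)$ be block diagonal, with a block $\varepsilon I+M(w_c)/\eta^\circ_{c,0}$ for each unknown arm $c$. Let $e$ have entries $\dot U(\eta_a^\circ)$ and $-\dot U(\eta_b^\circ)$ in the last places of blocks $a$ and $b$, omitting a known arm, and zeros elsewhere. Then $v_\varepsilon(w)=e'I(w)^{-1}e$ is continuous and increases to $v(w)$ as $\varepsilon\downarrow0$.

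**LEMMA 3.1.** *Let $j<r$, and suppose the lengths of $w^1,\dots,w^j$ are bounded in $Q$-probability. There is a function $Z_j$ of $\eta^\circ$, $Y_j$ and the data at $T_j$ with these properties.*

*(i) Given $\eta^\circ$, $Y_1,\dots,Y_{j-1}$ and the data at $T_{j-1}$, the law of $Z_j$ tends to $N(0,1)$ in probability.*

*(ii) $B_{j,a}\ge v_\varepsilon(w^j)\Psi(-Z_j)-o_Q(1)$ and $B_{j,b}\ge v_\varepsilon(w^j)\Psi(Z_j)-o_Q(1)$. For every other arm, $B_{j,c}\to\infty$ in probability.*

PROOF. Condition on a regular $\eta^\circ$. Write $t=t_j$, $n=Nt^2\to\infty$ and $\eta=\eta^\circ+H_j\omega$. We may restrict attention to $T_j\le Ct$ and $T_{j-1}=o(t)$. By (A1), for bounded $s$ and $\omega$,
$$f(ts;\eta_c)-f(ts;\eta_c^\circ)=n^{-1/2}[\omega_c'g(s)+O(t)].$$
It follows that
$$\log\frac{h(ts;\eta_c)}{h(ts;\eta_c^\circ)}=n^{-1/2}\Big[\frac{\omega_c'g(s)}{\eta^\circ_{c,0}}+o(1)\Big].\tag{3.6}$$
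Both remainders are uniform, and the same bounds hold for each of their derivatives in $\omega$.

The log likelihood ratio of the data is the sum of two terms. The first is the integral of (3.6) against the patients' compensated failure processes, which are martingales in calendar time with total compensator $O(n)$. The integral of the remainder, and of each of its derivatives, therefore has variance $o(1)$. Sobolev's inequality bounds a supremum over a ball by the $L^2$ norms of finitely many derivatives. Hence the remainder contributes $o_Q(1)$ uniformly for bounded $\omega$.

The second term is $-\sum\int[h-h^\circ-h^\circ\log(h/h^\circ)]\,du$, taken over the times at risk, where $h^\circ$ is the hazard at $\eta^\circ$. Only $o_Q(Nt)$ patients have failed or belong to earlier stages. So this term is $-\sum_c\omega_c'M(w_c^j)\omega_c/(2\eta^\circ_{c,0})+o_Q(1)$.

Including $Y_j$, we obtain, uniformly for bounded $\omega$,
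$$\log\frac{\ell_j(\eta)}{\ell_j(\eta^\circ)}=\chi'\omega-\tfrac12\omega'I(w^j)\omega+o_Q(1).\tag{3.7}$$
Earlier patients contribute $o_Q(1)$ to the score $\chi$. Conditionally on the past, the rest of $\chi$ is $\sqrt\varepsilon\,\zeta_j$ plus independent centered terms of size $O(n^{-1/2})$, with total covariance $I(w^j)+o(1)$. The Berry–Esseen theorem gives (i) for
$$Z_j=e'I(w^j)^{-1}\chi\big/\sqrt{v_\varepsilon(w^j)}.$$

The proportion of $\int\ell_j\,d\nu$ coming from $|\omega|>A$ is a posterior probability under $Q$. A draw from that posterior has the same joint law with $Y_j$ as $\eta^\circ$ has. By the triangle inequality, the expected proportion is at most $2P(|\zeta_j|>A\sqrt\varepsilon/2)$. Restricting the numerator of $B_{j,c}$ to $|\omega|\le A$ can only decrease it.

On $|\omega|\le A$, we have $\pi(\eta)\to\pi(\eta^\circ)$, and $(\theta_a-\theta_b)/\sigma_j$ tends to $e'\omega$ together with its gradient. Substitute (3.7) in both integrals and let $A\to\infty$. This is permitted because $\chi$, $I(w^j)$ and $I(w^j)^{-1}$ are bounded in probability.

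Under the normal density proportional to $\exp(\chi'\omega-\omega'I(w^j)\omega/2)$, the variable $e'\omega$ is $N(\sqrt{v_\varepsilon}Z_j,v_\varepsilon)$. The resulting lower bound for $B_{j,b}$ is the mean of its positive part divided by its density at zero. This ratio is $v_\varepsilon\Psi(Z_j)$. The negative part gives the bound for $B_{j,a}$. For any other arm, $\Delta_c/\sigma_j\to\infty$ on $|\omega|\le A$. □

**LEMMA 3.2.** *If the regret is $O(N^{\alpha_r})$, the length of $w^1$ is bounded. Along any subsequence on which $w^1\to w$, the lower limit of (3.5) is at least $G(w)$.*

PROOF. Every $E\Delta_c$ is positive, by the construction in Lemma 2.1. So (3.5) bounds the length of $w^1$.

Suppose the lengths of $w^1,\dots,w^j$ are bounded in probability. By Lemma 3.1, $\min_cB_{j,c}$ is bounded away from zero in probability. Then (3.5) shows that the length of $w^{j+1}$ is bounded in probability, and that $|w_c^{j+1}|\to0$ in probability for $c\ne a,b$. By induction this holds for all $j<r$. In particular, the length of $w^r$ tends to one.

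Pass to a subsequence on which (3.5) tends to its lower limit and $(\eta^\circ,w^1,Z_1,w^2,\dots,Z_{r-1},w^r)$ converges in law. In the limit, each $Z_j$ is standard normal and independent of the variables listed before it, and $w^2,\dots,w^r$ use only $a$ and $b$. By Fatou's lemma, the second term of (3.5) has limit at least
$$|\nu|\,E\sum_{j=1}^{r-1}v_\varepsilon(w^j)L(w^{j+1},Z_j).\tag{3.8}$$

The limit laws for different $\varepsilon$ form a tight family, because the profiles do not depend on $\varepsilon$. Take a limit of these laws as $\varepsilon\downarrow0$. It has the same properties. Since $v_\varepsilon$ is monotone in $\varepsilon$, the bound (3.8) holds under this single law for every $\varepsilon$. By monotone convergence it holds with $v$ in place of $v_\varepsilon$.

Given the variables up to $w^j$, the expected sum of terms $j,\dots,r-1$ is at least $D_{r-j}v(w^j)^{\alpha_{r-j}}$. For $j=r-1$ this follows from $L(w^r,z)\ge\Psi(-|z|)$. For smaller $j$ it follows by backward induction from (3.3). Take $j=1$. □

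For the upper bound we first solve a Gaussian problem. Fix $\eta\in\mathcal T_{ab}$ and a profile $w^1$ of positive step functions. After stage $j$ one observes $X_j=\sqrt{v(w^j)}\,Z_j$, with independent standard normal $Z_j$, and chooses $w^{j+1}$ on arms $a$ and $b$. The *Gaussian cost* is $E\sum_{j<r}v(w^j)L(w^{j+1},Z_j)$.

A *simple rule* is a finite tree. At each node a bounded interval is divided into finitely many subintervals, and the one containing $X_j$ prescribes the next profile and node. Prescribed profiles consist of positive step functions on $a$ and $b$, except that the last is a single arm for length one. If $X_j$ falls outside the interval, the rule switches permanently to the basic rule on these two arms, starting with $s_{j,a}=s_{j,b}=1$. In (2.3) it takes $X_{ba}=X_j^+$ and $X_{ab}=X_j^-$.

**LEMMA 3.3.** *The Gaussian cost of a simple rule is finite and continuous in $\eta$. For each $\eta$ and $\varepsilon>0$, some simple rule has cost less than $D_{r-1}v(w^1)^{\alpha_{r-1}}+\varepsilon$.*

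PROOF. At an analysis where (2.3) is used, put $s=s_{j,a}+s_{j,b}$. Then $c_0\le v(w^j)\le Cs^2$. By (2.3), the next value of $s$ is at most $C(1+|Z_j|)^{9/2}$, and the apparently worse arm has share at most $Cs^9(1+|Z_j|)^{-9/4}$. At an analysis where a profile is prescribed, $Z_j$ is bounded. With $Z_0=0$, term $j$ of the cost is therefore at most
$$C(1+|Z_{j-1}|)^{50}\big[1+(1+|Z_j|)^{-9/4}\Psi(|Z_j|)\big],$$
uniformly in $\eta$. This is integrable because $\phi(z)\Psi(|z|)\le1+|z|$. Almost surely no $X_j$ is an endpoint of a subinterval, so dominated convergence gives continuity.

For the last claim, use induction on the number of stages remaining. Switching at once has finite cost. So the current interval can be made so large that paths switching here contribute less than $\varepsilon/3$. If one stage remains, choose the arm by the sign of $X_j$.

Otherwise consider the infimum in (3.3). It is unchanged if restricted to positive step functions, as one sees by mixing in a little of the uniform profile and approximating in $L^1$. Since $\log\Psi$ is uniformly continuous on bounded sets, one profile for each subinterval of a fine partition attains the infimum within $\varepsilon/3$. Apply the induction hypothesis, with $\varepsilon/3$, to each of these finitely many profiles. □

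**LEMMA 3.4.** *Let $w$ be a profile of positive step functions. There are strategies that begin by running $w$ at scale $t_1$ and have regret at most $[G(w)+o(1)]N^{\alpha_r}$.*

PROOF. Fix $\varepsilon>0$. Apply Lemma 3.3 at the regular points, cover most of $\nu$ by finitely many small balls, and make them disjoint. We obtain open sets $O_1,\dots,O_m$, with $\nu$-null boundaries, that carry all but $\varepsilon$ of the mass of $\nu$. On each $O_i$ one pair $a,b$ leads all other arms by a fixed margin. One simple rule has cost at most $D_{r-1}v(w)^{\alpha_{r-1}}+\varepsilon$ throughout $O_i\cap\mathcal T_{ab}$.

Run $w$ and estimate $\eta$. If $\hat\eta\in O_i$, drop the other arms and follow the corresponding rule, with $X_j=(\hat\theta_a-\hat\theta_b)/\sigma_j$. Stage $j<r$ is run at scale $t_j$, and stage $r$ takes all remaining patients. If $\hat\eta$ lies in no $O_i$, follow the basic rule with all arms. By (2.1), a best arm is dropped with probability $O(\sigma_1^k)$ for every $k$. This event contributes $o(1)$ to the regret, and we exclude it from the expectations below.

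The proof of Lemma 2.4 applies to this strategy if we put $s_{j,c}=1$ after each prescribed profile. A profile is prescribed only when $X_j$ is bounded, and then (2.3) would give both arms shares bounded away from zero. Thus
$$E_\eta|w_c^{j+1}|\le C_\varepsilon(1+\Delta_c/\sigma_j)^{-9/4}.\tag{3.9}$$
By (3.1), the regret of stage $j+1$ divided by $N^{\alpha_r}$ is at most
$$[1+o(1)]\,\sigma_j^{-2}\sum_c\int\Delta_c\,E_\eta|w_c^{j+1}|\,\pi\,d\eta+o(1).$$

Split each integral according to the best arm. By (3.9), regions where $\Delta_c$ is bounded away from zero contribute $O(\sigma_j^{1/4})$. Near each surface $\theta_a=\theta_b$, use a partition of unity and take $y=(\theta_a-\theta_b)/\sigma_j$ as one coordinate. The integrand is then dominated by $C_\varepsilon|y|(1+|y|)^{-9/4}$. Triple ties have surface measure zero by (A2). So in the limit only regular points $\eta^\circ$ contribute, with measure $d\nu\,dy$.

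Fix $y$ and $\eta^\circ\in O_i$. The rule of $O_i$ is used with probability tending to one. Apply Lemma 2.3 stage by stage, noting that $\sigma_j/\sigma_l\to0$ for $l<j$. It shows that $(X_1,\dots,X_j)$ converges in law to the observations of the Gaussian problem, with $X_j$ shifted by $y$. The scaled loss is $y^-|w_a^{j+1}|+y^+|w_b^{j+1}|$. Since
$$\int y^\pm\,\phi\Big(\frac{x-y}{\sqrt v}\Big)dy=v\,\Psi\Big(\pm\frac x{\sqrt v}\Big)\phi\Big(\frac x{\sqrt v}\Big),$$
integration over $y$ gives exactly term $j$ of the Gaussian cost.

If $\eta^\circ$ lies outside the closures of the $O_i$, the basic rule is used with probability tending to one. By (2.4) such points contribute at most $C\varepsilon$, with $C$ independent of $\varepsilon$. The upper limit of the scaled regret is therefore at most $G(w)+C\varepsilon$. Let $\varepsilon$ tend to zero sufficiently slowly. □

The main theorem of this section follows.

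**THEOREM 3.1.** *Assume (A1)–(A3) and fix $r\ge2$. Then $G$ attains a finite positive minimum $G^*$, and*
$$R_r(N)\sim G^*N^{\alpha_r}.$$
*For nonrandomized optimal strategies, the first-stage profiles are relatively compact and every limit point minimizes $G$. The first stage incurs regret asymptotic to $\alpha_rR_r(N)$, and its length $n^*$ has exact order $N^{\alpha_r}$. If all arms have the same prior mean, then*
$$n^*\sim\frac{\alpha_rG^*}{E\Delta_1}N^{\alpha_r}.$$

PROOF. Profiles of positive step functions suffice for the infimum of $G$, by the approximation used in Lemma 3.3. Lemma 3.4 thus gives $\limsup R_r/N^{\alpha_r}\le\inf G$. Lemma 3.2 gives the reverse inequality and the statement about limit points. Positivity follows from Theorem 2.1.

A minimizer cannot be improved by stretching. By the calculation before (3.3), it satisfies $\sum_c|w_c|E\Delta_c=\alpha_rG^*$. The remaining statements follow because every $E\Delta_c$ is positive. □

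**COROLLARY 3.1.** *(i) If all arms are unknown and exchangeable under $\pi$, a first stage of equal randomization is asymptotically optimal for every fixed $r\ge2$.*

*(ii) If $E\theta_a<E\theta_b$, every minimizer of $G$ has $w_a=0$ almost everywhere near zero. Thus, in the limit, arm $a$ is not used during a final positive fraction of the first stage.*

PROOF. (i) We have $1/V(w_a)=\min\{x'M(w_a)x\}$ over vectors $x$ with last coordinate one. This is concave in $w$. Hence $1/v$ is concave, and $G$ is convex on profiles of a given length. Average a minimizer over permutations of the arms and apply Lemma 3.4.

(ii) Suppose $|w_a|>0$, and transfer to arm $b$ the mass $m=\int_0^xw_a$. The first term of $G$ falls by $m(E\theta_b-E\theta_a)$. The matrix $M(w_a)$ changes by $O(xm)$, so the second term rises by at most $O(xm)$. At a minimizer this forces $m=0$ for small $x$. □

**COROLLARY 3.2.** *Let $r=2$ and $\bar\kappa=\int(\kappa_a+\kappa_b)\,d\nu$.*

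*(i) For $K$ exchangeable unknown arms,*
$$n^*\sim\Big[\frac{2d^2\binom{2d-1}{d}^2K\bar\kappa}{E\max_a\theta_a-E\theta_1}\Big]^{1/(2d+1)}N^{2d/(2d+1)}.$$

*(ii) Let $d=1$, with one known arm and one unknown arm of worth $\theta$. Put $A=E(\lambda-\theta)^+$ and $B=\min\{A,E(\theta-\lambda)^+\}$. Apart from $o(N^{2/3})$ assignments, the first stage has $(A/B)xN^{2/3}$ patients, of whom the first $xN^{2/3}$ receive the unknown arm and the rest the known arm, where*
$$x=\big[2\bar\kappa B/(2A-B)^2\big]^{1/3}.$$

PROOF. (i) For the constant function 1 on $[0,1]$, $1/V$ is the squared norm of the monic Jacobi polynomial of degree $d-1$ with weight $1-u$. This gives $V=2d\binom{2d-1}{d}^2$. The uniform profile of length $\tau$ has $G=\tau E\Delta_1+\frac12KV\bar\kappa\tau^{-2d}$. Minimize over $\tau$.

(ii) Let arm 1 be unknown. Here $1/V(w_1)=\int sw_1(s)\,ds$. For given length $\tau$ and $x=|w_1|$, this is largest exactly when $w_1=1$ on $[\tau-x,\tau]$. With $y=2\tau-x\ge x$ and $B_0=E(\theta-\lambda)^+$,
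$$G=(A-B_0/2)x+B_0y/2+\bar\kappa/(xy).$$
This is strictly convex. Its minimum has $y=x(2A-B_0)/B_0$ if $A>B_0$, and $y=x$ otherwise. Differentiation gives $x$. □

As an illustration, take two independent success probabilities, each uniform on $[1/4,3/4]$. Let failures appear after an exponential time with known mean one year, and let the $N$ patients arrive over twelve years. Then $\kappa_a=(1-\theta_a)/12$, $\bar\kappa=1/6$ and $E\Delta_1=1/12$, so $n^*\sim2N^{2/3}$. With immediate responses, the formula of Cheng, Su and Berry gives $\sqrt{11N}$. Table 3.1 compares these dominant terms.

**Table 3.1**

| $N$ | Immediate responses | Censored responses |
|---|---|---|
| $10^3$ | 105 | 200 |
| $10^4$ | 332 | 928 |
| $10^5$ | 1,049 | 4,309 |
| $10^6$ | 3,317 | 20,000 |

## 4. DISCUSSION

The results support the principle that common diseases call for larger trials, but the dependence is stronger than a square root. For two stages the exponent is $2/3$ under exponential survival and $4/5$ under Gompertz survival, and it approaches one as $d$ grows. Continuous monitoring lowers the regret only to order $N^{1-1/(2d)}$. The conjectured order $N^{1/r}$ of Cheng, Su and Berry concerns immediate responses and is not contradicted. Formally it is the case $\gamma=1$.

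The patient horizon alone no longer determines the size of the trial. In the illustration, $N$ is incidence times duration and $\bar\kappa$ is inversely proportional to duration. The dominant term therefore varies as the two-thirds power of incidence but only the cube root of duration.

The order of assignments within a stage also matters, since earlier patients are followed longer. Equal randomization keeps its justification for exchangeable arms. When prior means differ, the limiting optimal design closes accrual to the less promising arms before the first analysis.

The analyses in these designs occur early, so they rely on the model to connect early failures with long-term worth. The growth of the exponent with $d$ is the cost of allowing that connection to be more flexible. Conditions (A1)–(A3) exclude unknown parameters shared between arms, and failure densities that vanish or are unbounded at zero, such as the Weibull family with unknown shape. We have found the order of $R_\infty(N)$ but not its leading constant, and we have not studied the accuracy of the dominant terms for moderate $N$.

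## REFERENCES

Abe, N. & Long, P.M. (1999). Associative reinforcement learning using linear probabilistic concepts. *Proc. 16th Int. Conf. Machine Learning.*

Andersen, P.K., Borgan, Ø., Gill, R.D. & Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

Anscombe, F.J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

Che, E. & Namkoong, H. (2023). Adaptive experimentation at scale: a computational framework for flexible batches. arXiv:2303.11582.

Cheng, Y., Su, F. & Berry, D.A. (2003). Choosing sample size for a clinical trial using decision analysis. *Biometrika* **90** 923–936. Cited here from the manuscript *Asymptotic optimal group sequential strategies in two-armed bandit problems.*

Chick, S., Forster, M. & Pertile, P. (2017). A Bayesian decision-theoretic model of sequential experimentation with delayed response. *J. Roy. Statist. Soc. Ser. B* **79** 1439–1462.

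Colton, T. (1963). A model for selecting one of two medical treatments. *J. Amer. Statist. Assoc.* **58** 388–400.

Eick, S.G. (1988). The two-armed bandit with delayed responses. *Ann. Statist.* **16** 254–264.

Gao, Z., Han, Y., Ren, Z. & Zhou, Z. (2019). Batched multi-armed bandits problem. *Adv. Neural Inf. Process. Syst.* **32**.

Hardwick, J., Oehmke, R. & Stout, Q.F. (2006). New adaptive designs for delayed response models. *J. Statist. Plann. Inference* **136** 1940–1955.

Joulani, P., György, A. & Szepesvári, C. (2013). Online learning under delayed feedback. *Proc. 30th Int. Conf. Machine Learning.*

Lai, T.L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15** 1091–1114.

Lancewicki, T., Segal, S., Koren, T. & Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *Proc. 38th Int. Conf. Machine Learning.*

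Perchet, V., Rigollet, P., Chassang, S. & Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* **44** 660–681.

Stallard, N., Miller, F., Day, S., Hee, S.W., Madan, J., Zohar, S. & Posch, M. (2017). Determination of the optimal sample size for a clinical trial accounting for the population size. *Biometrical J.* **59** 609–625.
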